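# Restricted isometries with random signs: the ℓ₁ quotient property and instance optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Phi$ be a fixed $d\times N$ matrix with the restricted isometry property of optimal order $k\sim d/\ln(eN/d)$, where $k\ge d^{9/10}$. Assume that its smallest singular value is at least of order $\sqrt{N/d}$, as happens when the rows are orthogonal and of equal length. We prove that, once the columns are multiplied by random signs, $\ell_1$ minimisation is instance optimal in probability in the euclidean norm. Earlier proofs of such results use independence of the columns. Our main step is that the above assumptions imply an averaged form of Wojtaszczyk's $\ell_1$ quotient property. The quotient property itself then holds after a random projection removes a small fixed proportion of the measurements. Examples show that optimality of the order, the bound on the singular values and a polynomial lower bound on $k$ are all needed.

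## 1 Introduction

In compressed sensing a vector $x\in\mathbb R^N$ is to be approximated from measurements $y=\Phi x$, where $\Phi$ is a $d\times N$ matrix with $d$ much smaller than $N$. The basic decoder is
$$\Delta_1(y)=\operatorname{Argmin}\{\|z\|_1:\ \Phi z=y\}. \tag{1}$$
It has no parameters: it uses neither the sparsity of $x$ nor the size of the noise. The basic assumption is the restricted isometry property $\mathrm{RIP}(k,\delta)$, which asks that
$$(1-\delta)\|z\|_2\le\|\Phi z\|_2\le(1+\delta)\|z\|_2 \tag{2}$$
on the set $\Sigma_k$ of vectors with at most $k$ non-zero coordinates. The largest possible order is $k\sim d/\ln(eN/d)$, see [10].

Write $\sigma_k(x)_p$ for the $\ell_p$ distance from $x$ to $\Sigma_k$. Following Cohen, Dahmen and DeVore [6], a random matrix $\Phi_\omega$ with a decoder $\Delta$ is *instance optimal in probability* if for each fixed $x$, with high probability,
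$$\|\Delta(\Phi_\omega x)-x\|_2\le C\sigma_k(x)_2. \tag{3}$$

Wojtaszczyk [17] proved (3) for $\Delta_1$ and Gaussian matrices. Besides RIP he used a second hypothesis, the $\ell_1$ quotient property LQ: the convex hull of the columns and their negatives contains a euclidean ball of radius $\sim1/\sqrt k$. He also observed that matrices with entries $O(d^{-1/2})$ do not have this property when $k\ll d$. So LQ is not a consequence of RIP.

Variants of LQ were later proved for subgaussian entries [7], Weibull entries [9], heavy-tailed entries [13] and quite general independent columns [12]. Each proof uses independence of the columns to find a column well correlated with a given direction. For general matrices, Brugiapaglia and Adcock [3] estimate the quotient constant through the smallest singular value. This costs a factor $\sqrt{d/k}$, which is unbounded even at the optimal order. Greedy and thresholding decoders need no quotient property, but they take $k$ as an input [10].

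The aim of this paper is to show that independence is not needed. Suppose that $\Phi$ is *any* matrix which satisfies $\mathrm{RIP}(2k,1/10)$ with
$$k\ge \frac{a\,d}{\ln(eN/d)}\qquad\text{and}\qquad k\ge d^{9/10}, \tag{4}$$
and whose smallest singular value is at least $\nu\sqrt{N/d}$. Let $D$ be a diagonal matrix of random signs. Then $\Phi D$ and $\Delta_1$ satisfy (3) with probability at least $1-e^{-k}$, and $C$ depends only on $a$ and $\nu$ (Theorem 3.3). This is a counterpart for $\ell_1$ minimisation of the theorem of Krahmer and Ward [14], by which random signs turn RIP into the Johnson–Lindenstrauss property.

The reason is that under these assumptions LQ holds on average. We prove this in section 4, by constructing a preimage of small $\ell_1$ norm from Riesz products. In section 5 we show that neither the singular value assumption nor either inequality in (4) can be omitted.

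## 2 Preliminaries

The columns of $\Phi$ are denoted by $\Phi_j$. The vector $x|S$ equals $x$ on $S$ and zero elsewhere. The $\varepsilon_i$ are independent symmetric signs and $D=\operatorname{diag}(\varepsilon_1,\dots,\varepsilon_N)$. The decoder $\Delta_1$ always refers to the matrix which produced the measurements, and our estimates apply to every minimiser in (1). Constants $c,C$ are absolute unless stated otherwise. We always assume $k\le d$.

For $\Phi$ of rank $d$ the quotient norm on $\mathbb R^d$ is
$$\|y\|_\Phi=\min\{\|z\|_1:\Phi z=y\}=\max\{\langle w,y\rangle:\|\Phi^Tw\|_\infty\le1\}. \tag{5}$$
Property $\mathrm{LQ}(\alpha)$ of [17] says that $\|y\|_\Phi\le\alpha^{-1}\|y\|_2$ for all $y$.

A *sign series* is a finite sum $e=\sum_i\varepsilon_iy_i$ with $y_i\in\mathbb R^d$. We define its size $[e]$ by
$$[e]^2=\max\Big\{\sum_i\|y_i\|_2^2,\ \ k\sup_{\|u\|_2=1}\sum_i\langle y_i,u\rangle^2\Big\}.$$

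**Definition 2.1.** *The matrix $\Phi$ has the mean quotient property $\mathrm{MLQ}(k,K)$, where $K\ge1$, if $\mathbb E\|e\|_\Phi\le K\sqrt k\,[e]$ for every sign series $e$.*

A standard Gaussian vector $g\in\mathbb R^d$ is a limit in law of sign series of size $\sqrt d$. Hence $\mathrm{MLQ}(k,K)$ implies
$$\mathbb E\|g\|_\Phi\le K\sqrt{kd}. \tag{6}$$

**Definition 2.2.** *The matrix $\Phi$ has the frame property $\mathrm F(\nu)$, where $0<\nu\le1$, if $\|\Phi^Tu\|_2\ge\nu\sqrt{N/d}\,\|u\|_2$ for all $u\in\mathbb R^d$.*

A matrix with $\mathrm{RIP}(1,1/10)$ and condition number $\kappa$ satisfies $\mathrm F(0.9/\kappa)$, as the trace of $\Phi\Phi^T$ shows. Under $\mathrm F(\nu)$ the preimage $\Phi^T(\Phi\Phi^T)^{-1}y$ and the Cauchy–Schwarz inequality give the estimate used in [3]:
$$\|y\|_\Phi\le\nu^{-1}\sqrt d\,\|y\|_2. \tag{7}$$

A pair $(\Phi,\Delta)$ is *$(2,1)$ instance optimal* with constant $C_0$ if $\|\Delta(\Phi x)-x\|_2\le C_0\sigma_k(x)_1/\sqrt k$ for all $x$.

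**Theorem 2.3** (Candès [5]). *If $\Phi$ satisfies $\mathrm{RIP}(2k,1/6)$, then $(\Phi,\Delta_1)$ is $(2,1)$ instance optimal with an absolute constant.*

The upper estimate in (2) will be used in the following form.

**Lemma 2.4.** *Suppose that $\|\Phi z\|_2\le2\|z\|_2$ on $\Sigma_k$. For $u\in\mathbb R^d$ let $J(u)$ be a set of $k$ indices with the largest values of $|\langle u,\Phi_j\rangle|$. Then*

1. $\sum_{j\in J}\langle u,\Phi_j\rangle^2\le4\|u\|_2^2$ *for every set $J$ with $|J|\le k$;*
2. $|\langle u,\Phi_j\rangle|\le2\|u\|_2/\sqrt k$ *for $j\notin J(u)$;*
3. $\sum_{j=1}^N\langle u,\Phi_j\rangle^2\le4(N/k)\|u\|_2^2$.

*Proof.* The first claim follows by taking transposes. It shows that the average of $\langle u,\Phi_j\rangle^2$ over $J(u)$ is at most $4\|u\|_2^2/k$, which gives the other two. □

We need two further known facts. If $f$ is convex and $\lambda$-Lipschitz on $\mathbb R^n$, then by [2, Theorem 6.10]
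$$\mathbb P\big(f(\varepsilon)>\mathbb Ef(\varepsilon)+s\big)\le e^{-s^2/(8\lambda^2)}. \tag{8}$$
If $W\subset\mathbb R^d$ is a symmetric convex body and $E$ is a uniformly distributed subspace of codimension $m$, then by the low $M^*$ estimate [15, 11], with probability at least $1-2e^{-cm}$,
$$\sup_{w\in W\cap E}\|w\|_2\le \frac C{\sqrt m}\,\mathbb E\sup_{w\in W}\langle g,w\rangle. \tag{9}$$

## 3 Stability results

Put
$$|||e|||=\|e\|_2+\|e\|_\Phi/\sqrt k.$$
Our starting point is the argument of [17, Lemma 3.1 and Theorem 3.2], applied to one vector at a time.

**Lemma 3.1.** *Suppose that $\Phi$ has rank $d$ and satisfies $\mathrm{RIP}(k,\delta)$, and that $(\Phi,\Delta)$ is $(2,1)$ instance optimal with constant $C_0$. Then for all $x\in\mathbb R^N$ and $e\in\mathbb R^d$*
$$\|\Delta(\Phi x+e)-x\|_2\le C(\delta,C_0)\Big(\frac{\sigma_k(x)_1}{\sqrt k}+|||e|||\Big). \tag{10}$$

*Proof.* Take $z$ with $\Phi z=e$ and $\|z\|_1=\|e\|_\Phi$. Divide the indices into blocks $S_0,S_1,\dots$ of size $k$, in order of decreasing $|z_j|$. Then $\sum_{l\ge1}\|z|S_l\|_2\le\|z\|_1/\sqrt k$, so
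$$(1-\delta)\|z|S_0\|_2\le\|e\|_2+(1+\delta)\|z\|_1/\sqrt k .$$
Therefore $\|z\|_2\le2(1-\delta)^{-1}|||e|||$. On the other hand
$$\|\Delta(\Phi(x+z))-(x+z)\|_2\le C_0\big(\sigma_k(x)_1+\|z\|_1\big)/\sqrt k .$$
The triangle inequality gives (10). □

The next result shows that the mean quotient property is enough for instance optimality. If $\Delta$ is a decoder for $\Phi$, the corresponding decoder for $\Phi D$ is $D\Delta$.

**Theorem 3.2.** *Under the assumptions of Lemma 3.1, suppose also that $\Phi$ satisfies $\mathrm{MLQ}(k,K)$. There is $C=C(\delta,C_0)$ such that the following hold for every $x\in\mathbb R^N$.*

1. *For every $t>0$, with probability at least $1-e^{-t^2k}$,*
$$\|D\Delta(\Phi Dx)-x\|_2\le C(K+t)\,\sigma_k(x)_2. \tag{11}$$
2. *If the noise $r$ is a sign series, then*
$$\mathbb E\|D\Delta(\Phi Dx+r)-x\|_2\le CK\big(\sigma_k(x)_2+[r]\big). \tag{12}$$
*The same holds for Gaussian noise $r=\tau g$, with $\tau\sqrt d$ in place of $[r]$.*

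*Proof.* Write $\sigma=\sigma_k(x)_2$. Let $S_0$ carry the $k$ largest coordinates of $x$ in absolute value, $S_1$ the next $k$, and $S_2$ all the others. Put $e=\Phi D(x|S_0^c)$. Lemma 3.1, applied to the sparse vector $D(x|S_0)$, gives
$$\|D\Delta(\Phi Dx+r)-x\|_2\le\sigma+C\big(|||e|||+|||r|||\big). \tag{13}$$
For all signs we have $|||\Phi D(x|S_1)|||\le3\sigma$. It remains to estimate $e'=\sum_{j\in S_2}\varepsilon_jx_j\Phi_j$.

On $S_2$ we have $|x_j|\le\sigma/\sqrt k$. For a unit vector $u$, we split the sum according to $J(u)$ and use Lemma 2.4 to get
$$\sum_{j\in S_2}x_j^2\langle u,\Phi_j\rangle^2\le\frac{\sigma^2}k\cdot4+\sigma^2\cdot\frac4k=\frac{8\sigma^2}k. \tag{14}$$
Also $\sum_{j\in S_2}\|x_j\Phi_j\|_2^2\le4\sigma^2$. Thus $[e']\le3\sigma$ and $\mathbb E|||e'|||\le(2+3K)\sigma$.

Consider the convex function $a\mapsto|||\sum_{j\in S_2}a_jx_j\Phi_j|||$. By (14) and the bound
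$$\Big\|\sum_{j\in S_2}a_jx_j\Phi_j\Big\|_\Phi\le\sum_{j\in S_2}|a_jx_j|\le\sigma\|a\|_2,$$
it is $4\sigma/\sqrt k$-Lipschitz. By (8), with probability at least $1-e^{-t^2k}$,
$$|||e|||\le(5+3K+12t)\,\sigma. \tag{15}$$
Together with (13) this proves (11). To get (12), take expectations in (13) and use Definition 2.1 or (6) for $r$. □

For a noise vector $r$ whose coordinates are given independent random signs, the size in (12) is $\max\{\|r\|_2,\sqrt k\,\|r\|_\infty\}$.

Combining Theorem 3.2 with the results of section 4, we obtain our main theorem.

**Theorem 3.3.** *Let $0<a,\nu\le1$. Suppose that $\Phi$ satisfies $\mathrm{RIP}(2k,1/10)$ and $\mathrm F(\nu)$, and that (4) holds. There is $C=C(a,\nu)$ with the following properties.*

*a) For every $x\in\mathbb R^N$, with probability at least $1-e^{-k}$,*
$$\|\Delta_1(\Phi Dx)-x\|_2\le C\sigma_k(x)_2. \tag{16}$$

*b) Assume in addition that $k\ln(eN/k)\le c_0d$, where $c_0>0$ is absolute. Let $1\le m\le d/100$ and let $P$ be the orthogonal projection onto a uniformly distributed subspace of $\mathbb R^d$ of codimension $m$. With probability at least $1-4e^{-cm}$, the projection $P$ has the following two properties. First, for all $x\in\mathbb R^N$ and all $r\in\mathbb R^d$,*
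$$\|\Delta_1(P\Phi x+Pr)-x\|_2\le C\Big(\sqrt{\tfrac dm}\,\|r\|_2+\frac{\sigma_k(x)_1}{\sqrt k}\Big). \tag{17}$$
*Second, for every $x$, with probability at least $1-e^{-k}$ over $D$, all $r\in\mathbb R^d$ satisfy*
$$\|\Delta_1(P\Phi Dx+Pr)-x\|_2\le C\sqrt{\tfrac dm}\,\big(\|r\|_2+\sigma_k(x)_2\big). \tag{18}$$

*Proof.* By Corollary 4.2, $\Phi$ satisfies $\mathrm{MLQ}(k,K)$ with $K=K(a,\nu)$. The minimisers in (1) for $\Phi D$ are the images under $D$ of those for $\Phi$. So a) follows from Theorems 2.3 and 3.2 with $t=1$.

By Corollary 4.3, with the stated probability $P\Phi$ satisfies $\mathrm{RIP}(2k,1/6)$ and $\mathrm{LQ}\big(cK^{-1}\sqrt{m/(kd)}\big)$, as a map onto the range of $P$. Then (17) is Lemma 3.1 for $P\Phi$. For (18), apply (17) to the vector $D(x|S_0)$ and the noise $e+r$, with $S_0$ and $e$ as in the previous proof. The norm $\|e\|_2$ is bounded by (15). □

Taking $m$ to be a fixed proportion of $d$ in b), we obtain both estimates which [17, Theorem 3.3] gives for Gaussian matrices. Our probability of failure in (16) and (18) is $e^{-k}$, whereas in the Gaussian case it is $e^{-cd}$.

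**Remark 3.1.** Here are two classes of matrices with dependent columns to which the theorem applies when $k\ge d^{9/10}$.

- Suppose that the rows of $\sqrt d\,\Phi$ are independent isotropic subgaussian vectors of length $\sqrt N$, with arbitrary dependence inside each row. For $N\ge Cd$, RIP of optimal order and $\mathrm F(1/2)$ hold with high probability [16, Theorems 5.65 and 5.58]. The constants depend on the subgaussian norm.
- The matrices of Ailon and Rauhut [1] have orthogonal rows of equal length and can be applied in $O(N\log N)$ operations. They satisfy our assumptions whenever $d\le\sqrt N$ and the parameters are in the range where [1] gives RIP with $d\sim k\ln N$.

**Remark 3.2.** When the order of RIP is not optimal but (19) below holds, Proposition 4.1 and Theorem 3.2 still give (16), with the constant $CK$ of (20). Consider for example $d$ random rows of a Hadamard matrix, with $N^\gamma\le d\le N^{1-\gamma}$ for a fixed $\gamma>0$. By [4], RIP holds with $k\sim d/\ln^2N$. We get the constant $O(\sqrt{\ln N})$, where (7) would give $O(\ln N)$. We do not obtain a bounded constant for this ensemble.

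## 4 ℓ₁ quotient property

In this section we prove the mean quotient property. The matrix is deterministic, and only the upper estimate in (2) is used.

**Proposition 4.1.** *Suppose that $\Phi$ satisfies $\mathrm F(\nu)$ and that $\|\Phi z\|_2\le2\|z\|_2$ on $\Sigma_k$. Put $M=d/(\nu^2k)$ and assume that*
$$M\le\min\{d^{1/9},\,(N/d)^{1/3}\}. \tag{19}$$
*Then $\Phi$ satisfies $\mathrm{MLQ}(k,CK)$, where*
$$K=\max\Big\{1,\ \sqrt{\frac{M}{\ln(eN/d)}}\Big\}. \tag{20}$$

Estimate (7) gives only $\mathrm{MLQ}(k,\sqrt M)$. It uses a preimage whose coordinates are linear functions of the signs. We replace each coordinate by the odd part of a Riesz product, which has the same linear term but a much smaller $L_1$ norm. This use of Riesz products is classical in the theory of Sidon sets, cf. [8]. Here the task is to show that the terms of higher degree almost cancel when $\Phi$ is applied.

*Proof.* Put $L=\min\{M,\tfrac12\ln(N/d)\}$. If $L<2$, then $\sqrt M\le\sqrt5K$ and (7) suffices. So assume $2\le L\le M$. Then $M/L\le\frac52K^2$. We will also use $\nu^{-2}\le M$ and $k^{-1}\le M/d$.

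Let $e=\sum_{i=1}^n\varepsilon_iy_i$ with $[e]=1$. Since $\nu^{-1}\sqrt{d/L}=\sqrt{kM/L}$, it is enough to prove
$$\mathbb E\|\nu e\|_\Phi\le11\sqrt{d/L}. \tag{21}$$

*Step 1. The linear preimage.* Let $T=\nu\frac Nd(\Phi\Phi^T)^{-1}$. Property $\mathrm F(\nu)$ gives $\|T\|\le\nu^{-1}$ and $\|\Phi^TTy\|_2^2\le\frac Nd\|y\|_2^2$. The vectors $v_i=Ty_i$ therefore satisfy
$$\sum_i\|v_i\|_2^2\le M,\qquad \Big\|\sum_it_iv_i\Big\|_2\le\frac{\|t\|_2}{\nu\sqrt k}=\sqrt{\frac Md}\,\|t\|_2\quad(t\in\mathbb R^n). \tag{22}$$
For $j\le N$ define
$$b_j=(\langle v_i,\Phi_j\rangle)_{i\le n},\qquad s_j=\|b_j\|_2,\qquad \xi_j=\sum_i\varepsilon_ib_{ji}.$$
Then $\mathbb E|\xi_j|\le s_j$ and
$$\nu e=\frac dN\sum_j\xi_j\Phi_j,\qquad\sum_js_j^2\le\frac Nd,\qquad\sum_js_j\le\frac N{\sqrt d}. \tag{23}$$

*Step 2. Coordinates which we leave unchanged.* Let $\mathcal A$ be the set of $j$ with $s_j<(dL)^{-1/2}$. Clearly
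$$\frac dN\sum_{j\in\mathcal A}\mathbb E|\xi_j|\le\sqrt{d/L}. \tag{24}$$

Let $\mathcal B$ be the set of $j\notin\mathcal A$ with $\|b_j\|_\infty>s_j/\sqrt L$. For such $j$ there is an $i$ with
$$|\langle v_i,\Phi_j\rangle|>\frac{s_j}{\sqrt L}\ge\frac1{L\sqrt d}\ge\frac{2M}d\ge\frac{2\|v_i\|_2}{\sqrt k}.$$
Here we used $2ML\le M^4\le\sqrt d$ and (22). By Lemma 2.4, $j\in J(v_i)$. Hence
$$\sum_{j\in\mathcal B}s_j^2\le L\sum_i\sum_{j\in J(v_i)}\langle v_i,\Phi_j\rangle^2\le4LM.$$
Since $L^2M\le M^3\le N/d$, the Cauchy–Schwarz inequality gives
$$\frac dN\sum_{j\in\mathcal B}\mathbb E|\xi_j|\le2d\sqrt{LM/N}\le2\sqrt{d/L}. \tag{25}$$

*Step 3. Riesz products.* Let $\mathcal G$ be the set of the remaining indices. For $j\in\mathcal G$ the vector $\beta_j=\sqrt L\,b_j/s_j$ has entries in $[-1,1]$. So the two products
$$R_j^\pm=\prod_{i=1}^n(1\pm\varepsilon_i\beta_{ji})$$
are non-negative and have mean one. Put
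$$\zeta_j=\frac{s_j}{2\sqrt L}\,(R_j^+-R_j^-)=\frac{s_j}{\sqrt L}\sum_{|I|\text{ odd}}\ \prod_{i\in I}\varepsilon_i\beta_{ji}.$$
Then $\mathbb E|\zeta_j|\le s_j/\sqrt L$, and by (23)
$$\frac dN\sum_{j\in\mathcal G}\mathbb E|\zeta_j|\le\sqrt{d/L}. \tag{26}$$
The terms with $|I|=1$ add up to $\xi_j$. Replacing $\xi_j$ by $\zeta_j$ in (23) for $j\in\mathcal G$ produces the error
$$w=\frac dN\sum_{j\in\mathcal G}(\zeta_j-\xi_j)\Phi_j.$$
From (24), (25), (26) and (7) we get
$$\mathbb E\|\nu e\|_\Phi\le4\sqrt{d/L}+\sqrt{dM}\,\big(\mathbb E\|w\|_2^2\big)^{1/2}. \tag{27}$$

*Step 4. The error.* The products $\prod_{i\in I}\varepsilon_i$ are orthonormal, so
$$\mathbb E\|w\|_2^2=\frac{d^2}{N^2L}\sum_{q=3,5,\dots}\ \sum_{|I|=q}\Big\|\sum_{j\in\mathcal G}s_j\Big(\prod_{i\in I}\beta_{ji}\Big)\Phi_j\Big\|_2^2.$$
The sum over sets of size $q$ equals $1/q!$ times the sum over $q$-tuples of distinct indices. Including the tuples with repetitions only adds non-negative terms. The sum over all $q$-tuples equals
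$$\sum_{j,l\in\mathcal G}s_js_l\langle\beta_j,\beta_l\rangle^q\langle\Phi_j,\Phi_l\rangle .$$
Put $r_{jl}=\langle b_j,b_l\rangle/(s_js_l)\in[-1,1]$, so that $\langle\beta_j,\beta_l\rangle=Lr_{jl}$. Summing over $q$ we obtain
$$\mathbb E\|w\|_2^2\le\frac{d^2}{N^2L}\sum_{j,l\in\mathcal G}s_js_l\,\langle\Phi_j,\Phi_l\rangle\big(\sinh(Lr_{jl})-Lr_{jl}\big). \tag{28}$$

Fix $j\in\mathcal G$ and let $u_j=\sum_ib_{ji}v_i$. By the definition of $b_l$ and by (22),
$$s_js_lr_{jl}=\langle u_j,\Phi_l\rangle,\qquad\|u_j\|_2\le s_j\sqrt{M/d}. \tag{29}$$
Thus the correlations $r_{jl}$ are themselves controlled by Lemma 2.4. We split the sum over $l$ into two parts.

For $l\in J(u_j)$ we use $|\sinh(Lr)-Lr|\le e^L|r|$, valid for $|r|\le1$. By Cauchy–Schwarz, part 1 of Lemma 2.4 and $\|\Phi_j\|_2\le2$, these indices contribute at most
$$e^L\sum_{l\in J(u_j)}|\langle\Phi_j,\Phi_l\rangle\langle u_j,\Phi_l\rangle|\le8e^L\|u_j\|_2.$$

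For $l\in\mathcal G\setminus J(u_j)$ we have $s_l\ge(dL)^{-1/2}$. So (29) and part 2 of Lemma 2.4 give
$$|r_{jl}|\le2\sqrt{ML/k}\le2M\sqrt{L/d}.$$
In particular $L|r_{jl}|\le2M^{5/2}/\sqrt d\le1$, and hence
$$|\sinh(Lr_{jl})-Lr_{jl}|\le L^3|r_{jl}|^3\le\frac{4M^6}d\,|r_{jl}|.$$
By Cauchy–Schwarz and part 3 of Lemma 2.4, these indices contribute at most
$$\frac{4M^6}d\cdot\frac{8N}k\,\|u_j\|_2\le\frac{32M^7N}{d^2}\,\|u_j\|_2.$$

By (23) and (29), $\sum_{j\in\mathcal G}\|u_j\|_2\le N\sqrt M/d$. Inserting these estimates in (28), we get
$$\mathbb E\|w\|_2^2\le\frac8{LM}\Big(M^{3/2}e^L\frac dN+\frac{4M^{17/2}}d\Big)\le\frac{40}{LM}.$$
The last step uses $e^L\le\sqrt{N/d}$ and (19). Now (27) gives (21). □

At the optimal order the constant is bounded.

**Corollary 4.2.** *If $\Phi$ satisfies $\mathrm{RIP}(k,\delta)$ for some $\delta<1$ and $\mathrm F(\nu)$, and (4) holds, then $\Phi$ satisfies $\mathrm{MLQ}(k,K)$ with $K$ depending only on $a$ and $\nu$.*

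*Proof.* By (4),
$$M\le\frac{\ln(eN/d)}{a\nu^2}\qquad\text{and}\qquad M\le\frac{d^{1/10}}{\nu^2}.$$
If (19) holds, we apply Proposition 4.1. If $M>d^{1/9}$, then $\nu^2M\le M^{9/10}$. If $M>(N/d)^{1/3}$, then $a\nu^2M\le1+3\ln M$. In both of these cases $M$ is bounded in terms of $a$ and $\nu$, and (7) gives $\mathrm{MLQ}(k,\sqrt M)$. □

From the mean quotient property we can pass to the usual one.

**Corollary 4.3.** *Suppose that $\Phi$ satisfies $\mathrm{MLQ}(k,K)$. Let $P$ be the orthogonal projection onto a uniformly distributed subspace $E\subset\mathbb R^d$ of codimension $m$. With probability at least $1-2e^{-cm}$, the map $P\Phi:\mathbb R^N\to E$ satisfies $\mathrm{LQ}\big(cK^{-1}\sqrt{m/(kd)}\big)$.*

*If moreover $\Phi$ satisfies $\mathrm{RIP}(2k,1/10)$, $m\le d/100$ and $k\ln(eN/k)\le c_0d$, then $P\Phi$ satisfies $\mathrm{RIP}(2k,1/6)$ with probability at least $1-2e^{-cd}$.*

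*Proof.* Let $W=\{w:\|\Phi^Tw\|_\infty\le1\}$. By (5), (6) and (9), with the stated probability every $w\in W\cap E$ has $\|w\|_2\le CK\sqrt{kd/m}$. For $y\in E$ we have $\|y\|_{P\Phi}=\max_{w\in W\cap E}\langle w,y\rangle$. This proves the first claim.

For a fixed unit vector $u$ we have $\mathbb E\|(I-P)u\|_2\le\sqrt{m/d}\le0.1$. By concentration on the sphere, $\|(I-P)u\|_2\le0.15$ with probability at least $1-2e^{-c'd}$. In each subspace spanned by $2k$ columns, take a $\frac12$-net of the unit sphere with at most $5^{2k}$ points. Altogether there are at most $\exp(Ck\ln(eN/k))$ points.

For $c_0$ small, a union bound shows that with the stated probability $\|(I-P)\Phi z\|_2\le0.3\|\Phi z\|_2$ on $\Sigma_{2k}$. Then
$$\tfrac56\|z\|_2\le0.9\sqrt{0.91}\,\|z\|_2\le\|P\Phi z\|_2\le1.1\|z\|_2\qquad(z\in\Sigma_{2k}). \qquad\square$$

## 5 Necessity of the assumptions

A single construction shows the role of each assumption in Theorem 3.3 a).

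**Proposition 5.1.** *There are constants $c,C>0$ with the following property. Let $N\ge d^2$, $0<\nu\le\frac12$ and $k\ln N\le cd$. Let $h$ be an integer with*
$$Ck\le h\le c\,\min\Big\{d,\ \max\Big(\frac d{\nu^2\ln N},\sqrt d\Big)\Big\}. \tag{30}$$
*Then there are a matrix $\Phi$ satisfying $\mathrm{RIP}(2k,1/10)$ and $\mathrm F(\nu)$, and a vector $x\notin\Sigma_k$, such that with probability at least $0.9$ every minimiser satisfies*
$$\|\Delta_1(\Phi Dx)-x\|_2\ge c\sqrt{h/k}\ \sigma_k(x)_2. \tag{31}$$

*Proof.* Put $\eta=1/60$ and $m=\lfloor c_1h\rfloor$. We first fix a small $c_1>0$, then a large $C$, then a small $c$. Choose three disjoint groups of coordinates in $\mathbb R^d$. They span a space $H$ with basis $e_1,\dots,e_h$, a space $F$ of dimension $m$, and the line through a unit vector $u$. Let $V$ be the sum of the three spaces.

*The matrix.* We choose $\Phi$ at random. Its first $3h+1$ columns are
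$$\Phi_0=u,\qquad\Phi_{i,t}=f_{i,t}+\eta e_i+\frac{t\eta}{\sqrt k}\,u\qquad(i\le h,\ t\in\{-1,0,1\}),$$
where the $f_{i,t}$ are independent centred Gaussian vectors in $F$ with covariance $I/m$. The other columns are those of a matrix $B$ with independent symmetric entries $\pm1/\sqrt d$, after the rows belonging to $H$ are multiplied by $2\nu$.

By [16, Theorems 5.39 and 5.65] and a union bound over sets of $2k$ columns, the following hold together with probability at least $0.95$:

- the matrix with columns $u$ and $f_{i,t}$ satisfies $\mathrm{RIP}(2k,\eta)$, and so does $B$;
- $\|P_VBz\|_2\le\eta\|z\|_2$ for $z\in\Sigma_{2k}$, where $P_V$ is the orthogonal projection onto $V$;
- the smallest singular value of $B$ is at least $\frac12\sqrt{N/d}$.

The last property gives $\mathrm F(\nu)$. On $\Sigma_{2k}$ the terms $\eta e_i$ and $t\eta u/\sqrt k$ form a perturbation of norm at most $(\sqrt3+\sqrt2)\eta$. So the first $3h+1$ columns satisfy $\mathrm{RIP}(2k,5\eta)$. The matrix $(I-P_V)B$ satisfies $\mathrm{RIP}(2k,2\eta)$, and its range is orthogonal to these columns. Restoring the components in $V$ costs at most $\eta$ more. Hence $\Phi$ satisfies $\mathrm{RIP}(2k,1/10)$.

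*The vector.* Let $x_0=\sqrt h$ and $x_{i,0}=1/\sqrt h$ for $i\le h$, and let all other coordinates be zero. Then $0<\sigma_k(x)_2\le1$. Denote by $\varepsilon_0$ and $\varepsilon_i$ the signs of $D$ on these coordinates, and put $y=\Phi Dx$. We must show that every minimiser of $\|z\|_1$ under $\Phi z=y$ is far from $Dx$.

*A lower bound for the $\ell_1$ norm.* Put $w=\eta^{-1}\sum_{i\le h}\varepsilon_ie_i$. Then $\langle w,\Phi_0\rangle=0$ and $\langle w,\Phi_{i,t}\rangle=\varepsilon_i$. By Hoeffding's inequality and (30), with probability at least $1-2/N$ all other columns satisfy
$$|\langle w,\Phi_j\rangle|\le\frac{2\nu}{\eta\sqrt d}\min\big\{h,\,2\sqrt{h\ln N}\big\}\le1.$$
In that case every solution of $\Phi z=y$ satisfies
$$\|z\|_1\ge|z_0|+\langle w,y\rangle=|z_0|+\sqrt h. \tag{32}$$

*A solution of small norm.* Put $t_i=\varepsilon_0\varepsilon_i$ and $g_i=\sqrt{m/2}\;\varepsilon_i(f_{i,t_i}-f_{i,0})$. These are independent standard Gaussian vectors in $F$. We have $\mathbb E\|\sum_ig_i\|_2\le\sqrt{hm}$, and symmetrisation and contraction give
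$$\mathbb E\sup_{v\in F,\ \|v\|_2=1}\Big|\sum_i|\langle g_i,v\rangle|-h\sqrt{2/\pi}\Big|\le4\sqrt{hm}.$$
For $c_1$ small, Markov's inequality shows that with probability at least $0.99$
$$\sum_i|\langle g_i,v\rangle|\ge2\Big\|\sum_ig_i\Big\|_2\qquad\text{for all unit vectors }v\in F.$$
The left side is the support function of the set $\{\sum_i\tau_ig_i:|\tau_i|\le1\}$, so this set contains $-2\sum_ig_i$. Taking $\lambda_i=\frac12+\frac{\tau_i}4$, we obtain $\lambda_i\in[\frac14,\frac34]$ with $\sum_i\lambda_ig_i=0$.

Let $\theta=\eta(kh)^{-1/2}\sum_i\lambda_i$, so that $\frac\eta4\sqrt{h/k}\le\theta\le\sqrt h$. Define
$$z_0=\varepsilon_0(\sqrt h-\theta),\qquad z_{i,0}=\frac{\varepsilon_i(1-\lambda_i)}{\sqrt h},\qquad z_{i,t_i}=\frac{\varepsilon_i\lambda_i}{\sqrt h},$$
with all other coordinates zero. Comparing the components in $H$, in $F$ and along $u$, we see that $\Phi z=y$. Also $\|z\|_1=2\sqrt h-\theta$.

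By (32), every minimiser $z^*$ has $|z_0^*|\le\sqrt h-\theta$. So its distance from $Dx$ is at least $\theta$. All the events used above hold together with probability at least $0.9$ over $\Phi$ and $D$. By Fubini's theorem some fixed $\Phi$ has the required property. □

Three choices of parameters show that the constant in (16) becomes unbounded when one assumption is removed.

1. Take $N=d^2$, $\nu=\frac12$ and $d^{9/10}\le k\ll d/\ln N$. The constant is at least $c\sqrt{d/(k\ln N)}$. So the order of RIP has to be optimal.
2. Take $N=d^2$, $k\sim d/\ln N$ and $\nu=(\ln N)^{-1/2}$. The constant is at least $c\sqrt{\ln N}$. So the frame property is needed.
3. Take $\nu=\frac12$, $k\sim d^\gamma$ with $0<\gamma<\frac12$, and $\ln N\sim d/k$. The constant is at least $cd^{1/4-\gamma/2}$. So the exponent $9/10$ in (4) cannot be lowered below $1/2$. We do not know its best value.

More generally, let $N\ge d^2$, $(\ln N)^{-1/2}\le\nu\le\frac12$ and $k\ln N\le cd$. If the number $K$ in (20) exceeds an absolute constant, we may take $h\sim d/(\nu^2\ln N)$, and then $\sqrt{h/k}\sim K$. When (19) also holds, the worst instance optimality constant of $\Delta_1$ over matrices with $\mathrm{RIP}(2k,1/10)$ and $\mathrm F(\nu)$ is therefore of exact order
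$$\frac1\nu\sqrt{\frac d{k\ln N}}.$$
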